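\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\va}{\boldsymbol{\alpha}}

\begin{document}
\title{Near-Optimal Settling Times for Feedback Optimization of Fixed-Time Stable Plants via Nested Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly feedback can steer a fixed-time stable plant from rest to the exact minimizer of a smooth, strongly convex, time-invariant steady-state cost that is observed only at the current operating point. Let $\kappa$ be the condition number, and let the plant's deviation from steady state decay at least like $\dot s=-s^q-s^{\bar q}$, with $0<q<1<\bar q$. For every bound on the initial error, we determine the best worst-case settling time up to a factor polylogarithmic in $\kappa$ (up to $\kappa^\epsilon$ if $q=1/3$). There is a phase transition: for unit initial error, the time is $\kappa^{(3q-1)/4}$ when $q>1/3$ and only polylogarithmic when $q<1/3$. Uniformly over all initial errors it is $\sqrt\kappa$. One controller with piecewise constant input attains these bounds in every dimension. The lower bound holds in input dimension at least $\sqrt\kappa$ for all deterministic, well-posed causal controllers, even if the plant is known and its state is measured. In contrast, every rescaled gradient flow that converges globally on the same class needs time of order $\kappa^q$ for unit error, and $\kappa$ uniformly. Finally, for a known initial error bound of at most $\kappa^{3/4}$, we attain the near-optimal time from cost values alone, with constants independent of the dimension.
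\end{abstract}

\section{Introduction}
Feedback optimization steers a stable plant to the input that minimizes a steady-state cost, using measurements in place of a model \cite{colombino,hauswirth}. The standard design connects a gradient flow to the plant and slows it down until the plant is always close to steady state. Stability then follows from singular perturbation arguments, such as the composite Lyapunov method \cite{saberi}. The price of this separation of time scales is paid in speed.

Speed is the purpose of fixed-time stability, which asks for exact convergence within a time that does not depend on the initial state \cite{polyakov}. Gradient flows with this property were given in \cite{garg}, and extremum seeking controllers with a practical version of it in \cite{poveda}. Tang, Krsti\'c and Poveda \cite{tang} extended the composite Lyapunov method to fixed-time input-to-state stability. They deduced that a non-Lipschitz gradient flow with sufficiently low gain optimizes a fixed-time stable plant in fixed time. Noting that the required separation can be very conservative, they later replaced it by a small-gain condition on the curvature of the cost \cite{tangsg}. These are sufficient conditions for one family of controllers, and they leave open how much of the slowdown is unavoidable. We ask this question for the problem
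\begin{equation}\label{plant}
\dot z=g(x,z),\qquad \min_x\ \Phi(x):=\phi(x,h(x)),
\end{equation}
where $x\in\re^n$ is the input, $z\in\re^m$ is the state, and $h$ is the steady-state map.

In this paper, we answer it under the plant and cost assumptions of \cite{tang}, for time-invariant costs that are observed only along the trajectory. Let $\kappa$ be the condition number of $\Phi$, let $R$ bound the initial distance to the minimizer, and let $q\in(0,1)$ be the exponent that governs the plant near steady state. Theorems \ref{thm_up} and \ref{thm_low} determine the best worst-case settling time from rest for every $R$. They match up to a polylogarithmic factor, or up to $\kappa^\epsilon$ at $q=1/3$. Table \ref{tab} shows the main cases. The lower bound covers all deterministic, well-posed causal controllers when $n\ge\sqrt\kappa$. The upper bound uses a piecewise constant input whose switching times accumulate at the settling time. Theorem \ref{thm_grad} shows that no globally convergent tuning of the gradient flow comes close.

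\begin{table}[t]
\centering
\caption{Worst-case settling times. The last row is tight up to polylogarithmic factors for $n\ge\sqrt\kappa$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{$R=1$} & $R=\infty$\\
 & $q<1/3$ & $q>1/3$ & \\
\midrule
Gradient flows, at least & $\kappa^q$ & $\kappa^q$ & $\kappa$\\
Best controller & $\operatorname{polylog}\kappa$ & $\kappa^{(3q-1)/4}$ & $\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

The reason is that such a plant completes a step of length $r\le1$ in time of order $r^{1-q}$. Of order $\sqrt\kappa$ gradients are needed in general \cite{nemirovski}, but we show that almost all of them can be collected with very short steps. This is done by applying an accelerated proximal method to its own subproblems, recursively, so that the controller runs on many nested time scales. Since short steps are fast, probing is also nearly free. For known $R\le\kappa^{3/4}$, the same bound therefore holds when only the value of the cost is measured (Theorem \ref{thm_es}).

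Several ingredients come from earlier work. Letting the plant settle between iterations is the basis of sampled-data extremum seeking \cite{teel}. Lemma \ref{lem_prox} is a version of the estimates of G\"uler \cite{guler} and Monteiro and Svaiter \cite{ms}, and first-order inner solvers are used in \cite{catalyst}. The closest result in optimization is that of Carmon et al.\ \cite{carmon}: about $(R/r)^{2/3}$ calls to an oracle that minimizes over balls of radius $r$ are necessary and sufficient. This exponent lies behind our threshold. As in \cite{carmon}, our hard costs are variants of Nemirovski's function, which we smooth in the manner of \cite{guzman}. Path lengths of gradient methods are studied in \cite{gupta}, and oracles whose price depends on their accuracy in \cite{suvorikova,paing}. To our knowledge, the recursive bound on powers of step lengths (Lemma \ref{lem_S}), the reduction of continuous-time feedback to finitely many local queries (Lemma \ref{lem_window}), and the resulting settling-time law are new.

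Section \ref{sec_prelim} collects notation and two auxiliary lemmas. Section \ref{sec_main} proves the upper and lower bounds and treats gradient flows. Section \ref{sec_es} considers value-only and noisy measurements, and Section \ref{sec_conc} concludes.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\mathbf J_h$ is the Jacobian of $h$. We write $\FF_{\mu,L}$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any dimension. The minimizer is $x^*$, and $\kappa=L/\mu$. We fix $0<q<1<\bar q$ and $a\ge2$, and set
\begin{gather*}
p=1-q,\qquad \theta=\max\{0,(3q-1)/4\},\\
\alpha(s)=s^q+s^{\bar q},\qquad \tau(r)=\min\{1,r^p\}.
\end{gather*}
For a vector $y$, let $\va(y)=\alpha(|y|)y/|y|$, with $\va(0)=0$.

The letters $c,C$ denote positive constants that depend only on $(q,\bar q,a)$. If $q\ne1/3$, the letter $\Gamma$ denotes a factor $C(\log2\kappa)^C$. If $q=1/3$, it denotes $C_\epsilon\kappa^\epsilon$, where $\epsilon>0$ is arbitrary and fixed in advance. All three may change from line to line.

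\subsection{Auxiliary Results}
\begin{definition}
A \emph{routine} with $N$ steps is a rule
\begin{equation*}
x_{i+1}=x_0+\sum_{j\le i}c_{ij}\nabla f(x_j),\qquad 0\le i<N,
\end{equation*}
with real coefficients that do not depend on $f$, $x_0$ or the dimension. Its \emph{$p$-length} is $\sum_i|x_{i+1}-x_i|^p$. It has \emph{accuracy} $\eta$ on $\FF_{\mu,L}$ if $|x_N-x^*|\le\eta|x_0-x^*|$ for all $f\in\FF_{\mu,L}$ and all $x_0$.

Let $S_p(\kappa)$ be the infimum of the numbers $S$ such that, for every $\eta>0$, some routine has accuracy $\eta$ and $p$-length at most $S|x_0-x^*|^p$ on $\FF_{\mu,\kappa\mu}$.
\end{definition}

By scaling, $S_p(\kappa)$ does not depend on $\mu$, and it is nondecreasing in $\kappa$. The ordinary length of a routine is at most its $p$-length to the power $1/p$. Gradient descent with step size $1/L$ contracts the distance to $x^*$ by $1-1/\kappa$, and each step is no longer than that distance. These two facts give
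\begin{equation}\label{crude}
1\le S_p(\kappa)\le\kappa/p .
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem_prox}
Let $f\in\FF_{\mu,L}$, $r=|x_0-x^*|$, and let $M\ge2$ be an integer. Define
\begin{equation*}
A_k=\frac{(1-1/M)^{-k}}{L},\quad \lambda_k=\frac{M^2}{A_k},\quad \eta_k=\frac{\lambda_k}{4(L+\lambda_k)},
\end{equation*}
and let $K$ be the first index with $A_K\ge8/\mu$. From $w_0=v_0=x_0$, for $k=1,\dots,K$, let
\begin{subequations}\label{prox}
\begin{align}
&u_k=w_{k-1}+(v_{k-1}-w_{k-1})/M,\\
&|w_k-w_k^*|\le\eta_kD_k,\qquad D_k:=|u_k-w_k^*|,\label{inner}\\
&v_k=v_{k-1}-(A_k/M)\nabla f(w_k).
\end{align}
\end{subequations}
Here $w_k^*$ minimizes $f_k:=f+\frac{\lambda_k}2|\cdot-u_k|^2$, and $w_k$ is any point satisfying \eqref{inner}. Then $K\le CM\log2\kappa$, $A_K\le16/\mu$, and
\begin{equation*}
|w_K-x^*|\le\frac r2,\quad |u_k-w_{k-1}|\le\frac{4r}M,\quad \sum_{k=1}^KD_k^2\le\frac{4r^2}{M^2}.
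\end{equation*}
\end{lemma}

\begin{lemma}\label{lem_pert}
For every routine and every $L$ there is $B>0$ with the following property. If $\nabla f$ is $L$-Lipschitz and each gradient is read with an error of norm at most $\bar d$, then each point of the routine changes by at most $B\bar d$.
\end{lemma}

\section{Main Results}\label{sec_main}
\subsection{Assumptions}
We call a pair $(g,\phi)$ \emph{admissible} if it satisfies the next two assumptions. From now on, $\kappa\ge2$.

\begin{assumption}\label{as_plant}
The map $g$ is continuous. There is a $\mathcal C^1$, $a$-Lipschitz map $h$ with $g(x,h(x))=0$, and a $\mathcal C^1$ function $W$ with $|y|^2\le W(y)\le a^2|y|^2$, such that for all $x,y$,
\begin{equation*}
\nabla W(y)^\top g(x,y+h(x))\le-2W(y)^{\frac{1+q}2}-2W(y)^{\frac{1+\bar q}2}.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as_cost}
The cost $\phi$ is $\mathcal C^1$, and $\Phi\in\FF_{\mu,L}$. The gradient signal
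\begin{equation*}
P(x,z):=\nabla_x\phi(x,z)+\mathbf J_h(x)^\top\nabla_z\phi(x,z)
\end{equation*}
is $aL$-Lipschitz in $z$.
\end{assumption}

Note that $P(x,h(x))=\nabla\Phi(x)$. After rescaling time and $W$, these are Assumptions 4, 6 and 7 of \cite{tang} for a constant cost, with $q=2b_1-1$ and $\bar q=2b_2-1$ in the notation used there. That paper also bounds $|\nabla W(y)|$ by a multiple of $|y|$. Our upper bounds do not need this, and the plants in our lower bounds have $W=|y|^2$.

\begin{definition}\label{def_ctrl}
A \emph{controller} is a deterministic rule that gives $x(t)$, for $t>0$, as a function of $x_0$ and of the signals
\begin{equation*}
z,\quad \phi(x,z),\quad \nabla\phi(x,z),\quad P(x,z)\qquad\text{on }[0,t].
\end{equation*}
It may depend on $n,m,\mu,L,q,\bar q,a$. A \emph{run} consists of a locally bounded measurable input and a solution of \eqref{plant} that obey the rule and start at rest, that is, $x(0)=x_0$ and $z(0)=h(x_0)$.

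Controllers are required to be \emph{well posed}: for every admissible pair, every run on an interval $[0,t]$, $t\ge0$, extends to $[0,\infty)$. Uniqueness is not required.
\end{definition}

\begin{definition}
For a controller and $R\in(0,\infty]$, the \emph{settling time} $T(R)$ is the infimum of the times after which $(x,z)=(x^*,h(x^*))$ in every run of every admissible pair with $|x_0-x^*|\le R$.
\end{definition}

Thus $T(\infty)<\infty$ expresses fixed-time convergence. Our controllers use the plant dynamics only through the next lemma, where $T_P:=1/p+1/(\bar q-1)$.

\begin{lemma}\label{lem_step}
Let the input be held at $x$ for $t>0$, and let $y=z-h(x)$.
\begin{enumerate}
\item From any initial state, $|y(t)|\le s$ for $t\ge s^{1-\bar q}/(\bar q-1)$, and $y(t)=0$ for $t\ge T_P$.
\item If $z(0)=h(x')$, then $|y(t)|\le a^2|x-x'|$ for all $t$, and $y(t)=0$ for $t\ge a^2T_P\,\tau(|x-x'|)$.
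\end{enumerate}
\end{lemma}
\begin{proof}
The function $w=\sqrt{W(y)}\ge|y|$ is nonincreasing and satisfies $\dot w\le-\alpha(w)$ while positive. It reaches a level $s<w(0)$ within time $\int_s^{w(0)}dw/\alpha(w)$. This integral is at most $s^{1-\bar q}/(\bar q-1)$, and for $s=0$ it is at most $T_P\tau(w(0))$. In the second case, $w(0)\le a^2|x-x'|$.
\end{proof}

In particular, all upper bounds below extend to arbitrary $z(0)$ after an initial wait of length $T_P$.

\subsection{Analysis of the Upper Bound}
The settling time will be described by
\begin{equation*}
\Lambda(R):=\begin{cases}
\min\{\sqrt\kappa,\ \kappa^{\frac{3q-1}4}R^{1-q}\},&q\ge1/3,\\[2pt]
\min\{\sqrt\kappa,\ R^{2/3},\ R^{1-q}\},&q<1/3.
\end{cases}
\end{equation*}
In both cases $\Lambda(R)=\kappa^\theta R^p$ for $R\le1$, $\Lambda(R)=\sqrt\kappa$ for $R\ge\kappa^{3/4}$, and $\Lambda(2R)\le2\Lambda(R)$. The key step is a bound on $p$-lengths.

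\begin{lemma}\label{lem_S}
$S_p(\kappa)\le\Gamma\kappa^\theta$.
\end{lemma}
\begin{proof}
In Lemma \ref{lem_prox}, the function $f_k$ has condition number
\begin{equation}\label{kappak}
\kappa_k=\frac{L+\lambda_k}{\mu+\lambda_k}\le\min\Big\{\kappa,\ 1+\frac{LA_k}{M^2}\Big\}.
\end{equation}
Compute $w_k$ by a routine for $f_k$ that starts at $u_k$, has accuracy $\eta_k$, and has $p$-length at most $2S_p(\kappa_k)D_k^p$. Since $\nabla f_k(x)=\nabla f(x)+\lambda_k(x-u_k)$, the whole of \eqref{prox} is then a routine for $f$. It has accuracy $1/2$ and $p$-length at most
\begin{equation*}
K(4r/M)^p+2\sum_{k=1}^KS_p(\kappa_k)D_k^p .
\end{equation*}
Let $\nu=2/(2-p)$. By H\"older's inequality and Lemma \ref{lem_prox}, the last sum is at most $(\sum_kS_p(\kappa_k)^\nu)^{1/\nu}(2r/M)^p$. Repeating the routine gives any accuracy, and the bounds for successive repetitions form a geometric series with ratio $2^{-p}$. Hence, for every integer $M\ge2$,
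\begin{equation}\label{rec}
S_p(\kappa)\le\frac C{M^p}\bigg[K+\Big(\sum_{k=1}^KS_p(\kappa_k)^\nu\Big)^{1/\nu}\bigg].
\end{equation}

\emph{Case $q<1/3$.} Here $p>2/3$. Using $\kappa_k\le\kappa$ in \eqref{rec},
\begin{equation*}
S_p(\kappa)\le CM^{1-p}\log2\kappa+CM^{1-\frac{3p}2}(\log2\kappa)^{1-\frac p2}S_p(\kappa).
\end{equation*}
Take $M=\lceil C'(\log2\kappa)^{(2-p)/(3p-2)}\rceil$, with $C'$ so large that the coefficient of $S_p(\kappa)$ on the right is at most $1/2$. Since $S_p(\kappa)$ is finite by \eqref{crude}, we get $S_p(\kappa)\le CM^{1-p}\log2\kappa\le\Gamma$.

\emph{Case $q>1/3$.} Here $2\theta=1-3p/2\in(0,1)$. Let
\begin{equation*}
H(\kappa)=\sup_{1\le\kappa'\le\kappa}S_p(\kappa')/(\kappa')^{\theta}\ \ge1,
\end{equation*}
and take $M=\lceil\kappa^\theta\rceil$. For $\kappa$ above a constant $\kappa_0$, \eqref{kappak} gives $\kappa_k\le17\kappa^{1-2\theta}\le\kappa^{1-\theta}$. Since $\theta\nu\le1$ and the $A_k$ form a geometric sequence,
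\begin{equation*}
\sum_{k=1}^K\kappa_k^{\theta\nu}\le K+CM\Big(\frac\kappa{M^2}\Big)^{\theta\nu}\le CM\Big(\frac\kappa{M^2}\Big)^{\theta\nu}.
\end{equation*}
The last step uses $K\le CM\log2\kappa$ and $\kappa/M^2\ge\kappa^{1-2\theta}/4$. Now \eqref{rec} yields
\begin{equation*}
S_p(\kappa)\le CM^{1-p}\log2\kappa+CM^{1-\frac{3p}2-2\theta}\kappa^\theta H(\kappa^{1-\theta}).
\end{equation*}
The first term is at most $C\kappa^\theta$, and the exponent of $M$ in the second is zero. Therefore $H(\kappa)\le\max\{H(\kappa_0),CH(\kappa^{1-\theta})\}$. After $O(\log\log\kappa)$ iterations the argument falls below $\kappa_0$, so $H(\kappa)\le C(\log2\kappa)^C$.

\emph{Case $q=1/3$.} For $p'<p$ we have $\sum_ir_i^p\le(\sum_ir_i^{p'})^{p/p'}$, so $S_p\le S_{p'}^{\,p/p'}$. Apply the previous case with $p'$ close to $2/3$.
\end{proof}

\begin{remark}
Up to logarithms, one level of the recursion replaces a problem of size $r$ by $M$ problems of typical size $rM^{-3/2}$ and condition number at most about $\kappa/M^2$. Their total weight is $M\cdot M^{-3p/2}=M^{(3q-1)/2}$, which explains the threshold. The construction is explicit. For $M\ge8$, \eqref{kappak} gives $\kappa_k\le3\kappa/4$, so the recursion ends with gradient descent on problems of bounded condition number.
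\end{remark}

\begin{thm}\label{thm_up}
Under Assumptions \ref{as_plant} and \ref{as_cost}, for all $n,m$, there is a controller that reads only $P$ and satisfies
\begin{equation*}
T(R)\le\Gamma\Lambda(R)\qquad\text{for all }R\in(0,\infty].
\end{equation*}
There is also such a controller with $T(\infty)\le C\sqrt\kappa\log2\kappa$.
\end{thm}
\begin{proof}
To execute a routine on the plant, hold each point $x_{i+1}$ for time $a^2T_P\tau(|x_{i+1}-x_i|)$ and then read $P$. By Lemma \ref{lem_step}, the reading is exactly $\nabla\Phi(x_{i+1})$. Write $S=S_p(\kappa)$.

\emph{Step 1: small errors.} Procedure $\PP_0$ repeats forever a routine with accuracy $1/4$ and $p$-length at most $2Sr^p$, where $r$ is the distance to $x^*$ at the start of the round. The holding times sum to at most
\begin{equation}\label{P0}
CS|x_0-x^*|^p\le\Gamma\kappa^\theta|x_0-x^*|^p .
\end{equation}
Each round has length at most $(2S)^{1/p}r$. Hence $x\to x^*$, and $z\to h(x^*)$ by Lemma \ref{lem_step}. When the holding times are exhausted, the procedure ends and the input is held at its limit. The plant then stays at $h(x^*)$.

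\emph{Step 2: intermediate errors.} Let $J=\lceil\frac34\log_2\kappa\rceil$. For $0\le j\le J$, we define a procedure $\PP_j$ that always ends at $x^*$, and does so within time $T_j:=\Gamma\Lambda(2^j)$ if $|x_0-x^*|\le2^j$. If $q\ge1/3$, then $\PP_j=\PP_0$ works by \eqref{P0}.

If $q<1/3$, run \eqref{prox} once for each $i=j,j-1,\dots,1$, with $M=\lceil2^{2i/3}\rceil$ and the inner routines of Lemma \ref{lem_S}. Then run $\PP_0$. If $|x_0-x^*|\le2^j$, round $i$ starts at a distance $r\le2^i\le M^{3/2}$. Use $\tau\le1$ for the $K$ outer steps and the $p$-length bound for the inner ones. By H\"older's inequality, the round lasts at most
\begin{equation*}
CK+CSK^{1-\frac p2}(r/M)^p\le CSM\log2\kappa\le\Gamma2^{2i/3}.
\end{equation*}
Summing over $i$ and adding \eqref{P0} for a distance at most $1$ gives the claim.

\emph{Step 3: arbitrary errors.} Procedure $\PP_\infty$ first reads $R_0=|\nabla\Phi(x_0)|/\mu\ge|x_0-x^*|$. Let
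\begin{equation*}
R_k=\Big(1-\frac1{2\kappa}\Big)^kR_0,\quad s_k=\frac{R_k}{2a\kappa},\quad \bar R=\kappa^{\frac{\bar q}{\bar q-1}}.
\end{equation*}
While $R_k>\bar R$, hold $x_k$ for time $s_k^{1-\bar q}/(\bar q-1)$, read $P$, and set $x_{k+1}=x_k-P/L$. By Lemma \ref{lem_step} and Assumption \ref{as_cost}, the reading differs from $\nabla\Phi(x_k)$ by at most $\mu R_k/2$. By induction,
\begin{equation*}
|x_{k+1}-x^*|\le(1-1/\kappa)R_k+R_k/(2\kappa)=R_{k+1}.
\end{equation*}
These holding times form a geometric series with sum at most $C\kappa(\bar R/\kappa)^{1-\bar q}=C$. Hold the last point for time $T_P$, which brings the plant to rest.

Next we use Nesterov's method \cite{nesterov}. With step size $1/L$ it is a routine whose output after $N$ steps has cost gap at most $2Lr^2/N^2$, where $r$ is the initial distance \cite[Thm.~4.4]{beck}. With $N=\lceil4\sqrt\kappa\rceil$ it has accuracy $1/2$ and lasts at most $C\sqrt\kappa$. At most $C\log2\kappa$ repetitions reduce the distance bound from $\bar R$ to $\kappa^{-1/p}$. Then $\PP_0$ ends within time $CS/\kappa\le C$, by \eqref{crude}. Thus $\PP_\infty$ proves the second assertion.

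\emph{Step 4: unknown $R$.} Run $\PP_0,\dots,\PP_J$ in this order, stopping as soon as one ends. If $\PP_j$ has not ended within time $T_j$, abandon it, reset the input to $x_0$, and wait for time $T_P$. If all are abandoned, run $\PP_\infty$.

For $R\le1$ the claim is \eqref{P0}. For $1<R\le2^J$, put $j=\lceil\log_2R\rceil$. The time is at most $(J+1)(T_j+T_P)\le\Gamma\Lambda(R)$. For $R>2^J$, it is at most $\Gamma\sqrt\kappa=\Gamma\Lambda(R)$.
\end{proof}

\subsection{Analysis of the Lower Bound}
A general controller need not wait for the plant. It can use arbitrarily large and fast inputs, and it reads a continuum of gradients, so bounds on numbers of queries do not apply directly. To restore a finite count, consider the plant with state $z=(\xi,\rho)\in\re^n\times\re$ and gain $b=2^{1+\bar q}$:
\begin{equation}\label{hard}
\dot\xi=-b\,\va(\xi-x),\qquad \dot\rho=-b\,\va(\rho)+\tfrac b2\alpha(|\xi-x|).
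\end{equation}
It consists of a fixed-time lag and a scalar mode excited by the speed of the lag.

Take $h(x)=(x,0)$ and $W=|y|^2$, and let $r_1=|\xi-x|$, $r_2=|\rho|$. We have $r_2\alpha(r_1)\le r_1\alpha(r_1)+r_2\alpha(r_2)$ and $\max_ir_i\ge|y|/\sqrt2$. For constant $x$, it follows that
\begin{equation*}
\tfrac12\dot W\le-\tfrac b2\big(r_1\alpha(r_1)+r_2\alpha(r_2)\big)\le-|y|\alpha(|y|).
\end{equation*}
Hence \eqref{hard} satisfies Assumption \ref{as_plant}. For $\delta\in(0,1]$, define
\begin{equation*}
\Delta:=\frac{\delta}{b\,\alpha(2\delta)}\ \ge\ \frac{\delta^p}{b^2}.
\end{equation*}

\begin{lemma}\label{lem_window}
Consider \eqref{hard} with $\rho(0)=0$ and any locally bounded measurable input. If $0\le s\le t\le s+\Delta$ and $\rho(t)\le\delta$, then $|\xi(t)-\xi(s)|\le4\delta$.
\end{lemma}
\begin{proof}
We have $\rho\ge0$ and $\dot\rho=-b\alpha(\rho)+|\dot\xi|/2$ almost everywhere. Suppose that $\rho$ exceeds $2\delta$ somewhere in $[s,t]$. Let $s'>s$ be the last time in $[s,t]$ at which $\rho=2\delta$. On $[s',t]$ we have $\dot\rho\ge-b\alpha(2\delta)$, so $\rho(t)>2\delta-b\alpha(2\delta)\Delta=\delta$, a contradiction. Thus $\rho\le2\delta$ on $[s,t]$, and
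\begin{equation*}
\int_s^t|\dot\xi|=2(\rho(t)-\rho(s))+2b\int_s^t\alpha(\rho)\le4\delta.\qedhere
\end{equation*}
\end{proof}

We will choose costs that reveal nothing while $\rho\ge\delta$. In a time window of length $\Delta$, any controller then sees the unknown part of the cost only on one ball of radius $4\delta$.

\begin{thm}\label{thm_low}
Let $n\ge\sqrt\kappa$ and $m=n+1$. Every controller in the sense of Definition \ref{def_ctrl} satisfies
\begin{equation*}
T(R)\ge c\Lambda(R)\qquad\text{for all }R\in(0,\infty],
\end{equation*}
and $T(R)\ge c(\log\kappa)^{\frac{1+q}2}R^{1-q}$ for $R\le1$. Both bounds hold even if the plant is known to be \eqref{hard}.
\end{thm}
\begin{proof}
By monotonicity we may assume $R<\infty$. Take $x_0=0$. Let $M,K\ge2$ be integers and $\delta\in(0,1]$, with
\begin{equation}\label{cond}
n\ge2K-1,\quad \kappa\ge14MK4^{K/M},\quad 12M\sqrt K\delta\le R .
\end{equation}
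Steps 1--3 show that
\begin{equation}\label{claim}
T(R)\ge(K-1)\Delta\ge cK\delta^p .
\end{equation}

\emph{Step 1: the costs.} Given orthonormal vectors $e_1,\dots,e_i$, define
\begin{align*}
\gamma_j&=\tfrac12L\delta(1-1/M)^{j-1},\qquad l_j(w)=\gamma_j(e_j^\top w+12M\delta),\\
\Psi_i(\xi)&=\min_w\big\{\max(0,l_1(w),\dots,l_i(w))+\tfrac L4|w-\xi|^2\big\}.
\end{align*}
This is the Moreau envelope of a convex, $(L\delta/2)$-Lipschitz function. So $\Psi_i$ is convex and nonnegative, $\nabla\Psi_i$ is $(L/2)$-Lipschitz, and $|\nabla\Psi_i|\le L\delta/2$. The minimum is attained at $w=\xi-(2/L)\nabla\Psi_i(\xi)$, which lies within $\delta$ of $\xi$.

Let $\chi(s)=(\max\{0,1-s^2\})^2$, a $\mathcal C^1$ function with $|\chi'|\le2$, and put
\begin{equation*}
\phi_i(x,z)=\chi(\rho/\delta)\Psi_i(\xi)+\tfrac\mu2|\xi|^2 .
\end{equation*}
Then $\Phi_i=\Psi_i+\frac\mu2|\cdot|^2\in\FF_{\mu,L}$, because $\kappa\ge2$. The signal $P=\chi(\rho/\delta)\nabla\Psi_i(\xi)+\mu\xi$ is $L$-Lipschitz in $\xi$ and in $\rho$. Thus Assumption \ref{as_cost} holds.

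\emph{Step 2: choice of the directions.} Let $t_i=(i-1)\Delta$. For $i=1,\dots,K$, we construct $e_i$ and a run for $\phi_i$ on $[0,t_i]$ such that, with $\xi_j:=\xi(t_j)$,
\begin{equation*}
e_k^\top\xi_j=0\qquad\text{for }j\le k\le i .
\end{equation*}
Since $\xi_1=0$, any unit vector serves as $e_1$. Given the run for $\phi_i$, with $i<K$, extend it to $[0,t_{i+1}]$ by well-posedness. Choose a unit vector $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and $\xi_2,\dots,\xi_{i+1}$. This is possible since $n>2i$.

For $j\le i$ and $|w-\xi_j|\le6\delta$,
\begin{align*}
l_{i+1}(w)&\le\gamma_j(1-1/M)(12M+6)\delta\\
&<\gamma_j(12M-6)\delta\le l_j(w).
\end{align*}
Hence $\Psi_{i+1}=\Psi_i$ within distance $5\delta$ of $\xi_j$.

Now let $t\in[t_j,t_{j+1}]$, with $j\le i$. If $\rho(t)\ge\delta$, then $\chi$ and $\chi'$ vanish at $\rho(t)/\delta$. Otherwise $|\xi(t)-\xi_j|\le4\delta$, by Lemma \ref{lem_window}. In both cases $\phi_{i+1}$ and $\phi_i$ have the same value and gradient at $(x(t),z(t))$. All measured signals therefore coincide on $[0,t_{i+1}]$, and the run is also a run for $\phi_{i+1}$. This completes the induction.

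\emph{Step 3: the run has not settled.} Let $x^*$ minimize $\Phi_K$. Since $\Psi_K$ vanishes at $-12M\delta\sum_je_j$,
\begin{equation}\label{minval}
\tfrac\mu2|x^*|^2\le\Phi_K(x^*)\le72\mu M^2K\delta^2 .
\end{equation}
So $|x^*|\le R$, by \eqref{cond}. The Moreau envelope of $l_K$ is $l_K-\gamma_K^2/L$, and $(1-1/M)^M\ge1/4$. Since $e_K^\top\xi_K=0$,
\begin{align*}
\Phi_K(\xi_K)&\ge12M\delta\gamma_K-\gamma_K^2/L\ge11M\delta\gamma_K\\
&\ge\tfrac{11}2ML\delta^24^{-K/M}\ge77\mu M^2K\delta^2 .
\end{align*}
Comparing with \eqref{minval} gives $\xi(t_K)\ne x^*$, which proves \eqref{claim}.

\emph{Step 4: choice of parameters.} First, $T(R)\ge c\tau(R)$ always holds. Indeed, take $\phi=\frac\mu2|\xi-x^*|^2$ with $|x^*|=R$, and $\delta=\min\{1,R/5\}$. Lemma \ref{lem_window} then excludes $z(\Delta)=(x^*,0)$.

Since $N\tau(RN^{-3/2})=\min\{N,R^pN^{(3q-1)/2}\}$, we have
\begin{equation*}
\Lambda(R)=\max_{1\le N\le\sqrt\kappa}N\tau(RN^{-3/2}),
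\end{equation*}
with $N$ real. Let $N$ attain the maximum. If $N<16$, then $\Lambda(R)\le16\tau(R)$ and we are done. Otherwise take
\begin{equation*}
M=K=\lfloor N/8\rfloor,\qquad \delta=\min\{1,R/(12M^{3/2})\}.
\end{equation*}
Then \eqref{cond} holds, and \eqref{claim} gives $T(R)\ge c\Lambda(R)$.

For the second bound, take $M=2$, $K=\lfloor\frac12\log_2\kappa\rfloor$ and $\delta=R/(24\sqrt K)$. For $\kappa$ above an absolute constant, \eqref{cond} holds and \eqref{claim} gives $T(R)\ge cK^{1-p/2}R^p$. Smaller $\kappa$ are covered by $T(R)\ge c\tau(R)$.
\end{proof}

\begin{remark}
The bound \eqref{claim} is not caused by the demand for exact convergence: at time $t_K$, the gap $\Phi_K(\xi)-\Phi_K(x^*)$ is still at least $\mu|x^*|^2/30$. It is, however, a worst-case statement. The hard costs depend on the transient state $\rho$, as Assumption \ref{as_cost} allows, and narrower classes of plants or costs may admit faster controllers.
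\end{remark}

\subsection{A Stylized Example: The Limit of Gradient Flows}
Consider the rescaled gradient flows
\begin{equation}\label{flow}
\dot x=-\psi(|P|)\,P/|P|,
\end{equation}
where $\psi$ is continuous, $\psi(0)=0$, and $\psi>0$ elsewhere. The right-hand side is zero when $P=0$. The controller of \cite{tang} is the case in which $\psi$ is a small gain times a sum of two powers. A plant with rotation limits all such laws at once.

\begin{thm}\label{thm_grad}
Let $n=m\ge2$. Suppose that, for every admissible pair, every solution of \eqref{plant}, \eqref{flow} from every initial state converges to $(x^*,h(x^*))$. Then, for all $R\in(0,\infty]$,
\begin{equation*}
T(R)\ge c\min\{\kappa,\ \kappa^qR^{1-q}\}.
\end{equation*}
\end{thm}
\begin{proof}
Let $Q$ be the skew-symmetric matrix that rotates the first two coordinates by $\pi/2$ and annihilates the others. For $k\ge1$, the pair
\begin{equation*}
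\dot z=k(Q-I)\va(z-x),\qquad \phi=\tfrac L2|z|^2
\end{equation*}
is admissible, with $h(x)=x$, $W=|y|^2$ and $P=Lz$. Identify the first two coordinates with $\mathbb C$, and set the others to zero. Since $(\mathrm i-1)(1-\mathrm i)=2\mathrm i$, the functions $z=se^{\mathrm i\Omega t}$ and $x=\mathrm iz$, with $s>0$, solve the closed loop if
\begin{equation*}
s\Omega=\psi(Ls)=\sqrt2\,k\,\alpha(\sqrt2s).
\end{equation*}
By hypothesis, no such periodic solution exists for any $k\ge1$. Hence $\psi(Ls)<\sqrt2\alpha(\sqrt2s)$ for all $s>0$.

Now take $\phi=\frac\mu2|x|^2$, for which $P=\mu x$. Then
\begin{equation*}
T(R)\ge\int_0^R\frac{dr}{\psi(\mu r)}\ge\frac\kappa2\int_0^{\sqrt2R/\kappa}\frac{ds}{\alpha(s)}\ge c\kappa\,\tau(R/\kappa).\qedhere
\end{equation*}
\end{proof}

For example, the plant in the feedback optimization example of \cite{tang} has $q=3/5$. On the class with this exponent and $R=1$, globally convergent gradient flows need time of order $\kappa^{3/5}$. The optimum is $\kappa^{1/5}$, up to logarithms.

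\section{Fixed-Time Feedback Optimization with Limited Measurements}\label{sec_es}
The signal $P$ requires the sensitivity $\mathbf J_h$. In extremum seeking, only the scalar $\phi(x,z)$ is available, and a finite-difference gradient takes $n+1$ readings. On a fixed-time stable plant at rest, these readings can be taken in arbitrarily little time.

\begin{thm}\label{thm_es}
Suppose that Assumptions \ref{as_plant} and \ref{as_cost} hold and that only $\phi(x,z)$ is measured, without error.
\begin{enumerate}
\item For each given $R\le\kappa^{3/4}$, there is a controller with $T(R)\le\Gamma\Lambda(R)$, where $\Gamma$ does not depend on $n$.
\item On the subclass of pairs that satisfy, for all $x,y$,
\begin{equation}\label{growth}
|\phi(x,h(x)+y)-\Phi(x)|\le aL|y|(1+|x-x^*|+|y|),
\end{equation}
there is a controller with $T(\infty)\le C\sqrt\kappa\log(2n\kappa)$.
\end{enumerate}
\end{thm}
\begin{proof}
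From rest at $x$, visit the $n$ points obtained by adding $\sigma$ to one coordinate, and then return to $x$. Let the plant settle at each point. This takes time at most $Cn\sigma^p$, and forward differences give $\nabla\Phi(x)$ with error at most $\bar d=\sqrt nL\sigma/2$.

Consider a routine with $N$ steps and accuracy $1/4$, started within a known distance $r$ of $x^*$. Run it with these estimates. By Lemma \ref{lem_pert} and the subadditivity of $\tau$, its duration exceeds that of the exact routine by at most $CN((B\bar d)^p+n\sigma^p)$. Choose $\sigma\le r$ so small that this excess is at most $\tau(r)$ and $B\bar d\le r/4$. The round then ends within $r/2$ of $x^*$.

For the first assertion, apply this to each round of $\PP_j$, with $j=\max\{0,\lceil\log_2R\rceil\}$. Routines of accuracy $1/2$ are run twice per round. The known bound $r$ starts at $R$ and is halved in each round, so the excess times sum to at most $C\tau(R)\log2\kappa$. All points visited converge to $x^*$. Steps 1 and 2 of the proof of Theorem \ref{thm_up} give the claim.

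For the second assertion, we modify $\PP_\infty$. First obtain, in time at most $1$, an estimate $G$ of $\nabla\Phi(x_0)$ with error at most $\mu$. Set $R_0=1+|G|/\mu$, keep $R_k=(1-\frac1{2\kappa})^kR_0$, and let
\begin{equation*}
\sigma_k=\frac{R_k}{2\kappa\sqrt n},\quad s_k=\frac{R_k}{64an\kappa^2},\quad \bar R=(n\kappa^2)^{\frac{\bar q}{\bar q-1}}.
\end{equation*}
While $R_k>\bar R$, replace $P$ by forward differences with increment $\sigma_k$. Hold each of the $n+1$ points for time $s_k^{1-\bar q}/(\bar q-1)$. By Lemma \ref{lem_step} and \eqref{growth}, each value has error at most $4aLs_kR_k$. The gradient error is at most
\begin{equation*}
\sqrt n\Big(\frac{L\sigma_k}2+\frac{8aLs_kR_k}{\sigma_k}\Big)=\frac{\mu R_k}2,
\end{equation*}
so $|x_k-x^*|\le R_k$ as before. This phase lasts at most $Cn\kappa(\bar R/(n\kappa^2))^{1-\bar q}\le C$.

After a wait of length $T_P$, the rest of $\PP_\infty$ consists of routines with known distance bounds, which we run as above. It now needs at most $C\log(2n\kappa)$ rounds of Nesterov's method, each lasting at most $C\sqrt\kappa$, and a final phase lasting at most $C$.
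\end{proof}

By Theorem \ref{thm_low}, the first assertion is optimal up to $\Gamma$ when $n\ge\sqrt\kappa$. Finally, when $P$ is measured with noise, the bound \eqref{P0} persists in an input-to-state sense. We do not optimize the gain.

\begin{cor}
Run $\PP_0$ with readings of $P$ that have errors of norm at most $\bar d$, where $\bar d$ is unknown. There is $B'$, depending only on $\mu$, $L$ and $q$, such that
\begin{equation*}
|x(t)-x^*|\le B'\bar d\qquad\text{for all }t\ge\Gamma\kappa^\theta|x_0-x^*|^{1-q}.
\end{equation*}
\end{cor}
\begin{proof}
The case $\bar d=0$ is \eqref{P0}, so let $\bar d>0$. Let the routine have $N$ steps, and let $r_i$ be the distance to $x^*$ at the start of round $i$. By Lemma \ref{lem_pert}, $r_{i+1}\le r_i/4+B\bar d$, and the round has $p$-length at most $2Sr_i^p+N(2B\bar d)^p$, where $S=S_p(\kappa)$.

Put $\bar r=4BN^{1/p}\bar d$. While $r_i>\bar r$, we have $r_{i+1}\le r_i/2$ and $p$-length at most $3Sr_i^p$. Hence $r_i\le\bar r$ after time at most $CS|x_0-x^*|^p$, and this inequality persists. All later points lie within $(1+(3S)^{1/p})\bar r$ of $x^*$. If the switching times accumulate, the step lengths are summable, and the limit that is then held obeys the same bound.
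\end{proof}

\section{Conclusion}\label{sec_conc}
For time-invariant strongly convex costs, deterministic controllers and input dimension at least $\sqrt\kappa$, we determined the worst-case settling time of feedback optimization on fixed-time stable plants, up to the factor $\Gamma$. Most of the slowdown of gradient flows is avoidable. For bounded initial errors, the unavoidable dependence on the condition number is polynomial when $q>1/3$ and polylogarithmic when $q<1/3$. The exact logarithmic factors remain open, as do the optimal times in low dimension and for randomized controllers. It would also be useful to attain these bounds with a continuous autonomous controller, and to find the corresponding limits for time-varying costs.

\begin{thebibliography}{99}
\bibitem{colombino} M. Colombino, E. Dall'Anese, and A. Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, no. 1, pp. 422--432, 2020.
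\bibitem{hauswirth} A. Hauswirth, S. Bolognani, G. Hug, and F. D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 2, pp. 611--624, 2021.
\bibitem{saberi} A. Saberi and H. Khalil, ``Quadratic-type Lyapunov functions for singularly perturbed systems,'' \emph{IEEE Trans. Autom. Control}, vol. 29, no. 6, pp. 542--550, 1984.
\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, pp. 2106--2110, 2012.
\bibitem{garg} K. Garg and D. Panagou, ``Fixed-time stable gradient flows: Applications to continuous-time optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 5, 2021.
\bibitem{poveda} J. I. Poveda and M. Krsti\'c, ``Nonsmooth extremum seeking control with user-prescribed fixed-time convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 12, pp. 6156--6163, 2021.
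\bibitem{tang} M. Tang, M. Krsti\'c, and J. I. Poveda, ``Fixed-time input-to-state stability for singularly perturbed systems via composite Lyapunov functions,'' arXiv:2412.16797, 2024.
\bibitem{tangsg} M. Tang, M. Krsti\'c, and J. I. Poveda, ``A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games,'' arXiv:2512.21314, 2025.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{teel} A. R. Teel and D. Popovi\'c, ``Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming,'' in \emph{Proc. Amer. Control Conf.}, 2001.
\bibitem{guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol. 2, no. 4, pp. 649--664, 1992.
\bibitem{ms} R. D. C. Monteiro and B. F. Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM J. Optim.}, vol. 23, no. 2, pp. 1092--1125, 2013.
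\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2015.
\bibitem{carmon} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, ``Acceleration with a ball optimization oracle,'' arXiv:2003.08078, 2020.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol. 31, no. 1, pp. 1--14, 2015.
\bibitem{gupta} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{suvorikova} A. Suvorikova et al., ``Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity,'' arXiv:2605.31346, 2026.
\bibitem{paing} A. Paing and A. Jacot, ``Convex optimization is free when accuracy is expensive,'' arXiv:2609.35418, 2026.
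\bibitem{nesterov} Y. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol. 27, pp. 372--376, 1983.
\bibitem{beck} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol. 2, no. 1, pp. 183--202, 2009.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem_prox}}
\begin{proof}
We have $A_k\ge e^{k/M}/L$ and $A_k\le2A_{k-1}$. This gives the bounds on $K$ and $A_K$.

Let $d_k=|w_k-u_k|$ and $G_k=\nabla f(w_k)$. Since $\eta_k\le1/4$, we have $d_k\ge\frac34D_k$. Since $\nabla f_k$ is $(L+\lambda_k)$-Lipschitz and vanishes at $w_k^*$,
\begin{equation}\label{mscond}
|G_k+\lambda_k(w_k-u_k)|\le\tfrac14\lambda_kD_k\le\tfrac13\lambda_kd_k .
\end{equation}
Define
\begin{equation*}
E_k=A_k(f(w_k)-f(x^*))+\tfrac12|v_k-x^*|^2,
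\end{equation*}
so that $E_0\le r^2$. Note that $A_k=A_{k-1}+A_k/M$ and $(A_k/M)^2=A_k/\lambda_k$. By convexity at $w_k$,
\begin{align*}
E_k-E_{k-1}&\le A_{k-1}G_k^\top(w_k-w_{k-1})\\
&\quad+\frac{A_k}MG_k^\top(w_k-v_{k-1})+\frac{A_k}{2\lambda_k}|G_k|^2\\
&=A_kG_k^\top(w_k-u_k)+\frac{A_k}{2\lambda_k}|G_k|^2\\
&=\frac{A_k}{2\lambda_k}\big(|G_k+\lambda_k(w_k-u_k)|^2-\lambda_k^2d_k^2\big).
\end{align*}
By \eqref{mscond}, this is at most $-\frac49M^2d_k^2$. Therefore $E_k\le r^2$ and
\begin{equation*}
\sum_kd_k^2\le\frac{9r^2}{4M^2},\qquad \sum_kD_k^2\le\frac{4r^2}{M^2}.
\end{equation*}
Moreover, $\frac\mu2|w_K-x^*|^2\le r^2/A_K\le\mu r^2/8$, so $|w_K-x^*|\le r/2$.

Finally, $|v_k-x^*|\le\sqrt2r$, and so
\begin{equation*}
|w_k-x^*|\le(1-1/M)|w_{k-1}-x^*|+\sqrt2r/M+d_k .
\end{equation*}
Iterating and applying the Cauchy--Schwarz inequality,
\begin{align*}
|w_k-x^*|&\le\sqrt2r+\sum_{j\le k}(1-1/M)^{k-j}d_j\\
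&\le\sqrt2r+\frac{3r}{2\sqrt M}.
\end{align*}
As $M\ge2$, this gives $|v_k-w_k|\le4r$, and hence $|u_k-w_{k-1}|\le4r/M$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_pert}}
\begin{proof}
Define $B_0=0$ and $B_{i+1}=\sum_{j\le i}|c_{ij}|(LB_j+1)$. By induction, the $i$th perturbed point lies within $B_i\bar d$ of the $i$th exact point. Take $B=1+\max_iB_i$.
\end{proof}

\end{document}
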